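# Expansion Coding in Two Bases: Rigidity of Independent Digits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expansion coding treats the digits of an analog source or noise as independent. For the exponential law this is exact in every base. We ask which other laws allow it in more than one base. For multiplicatively independent $p$ and $q$, we prove that a law on $[0,1)$ with independent base-$p$ digits and a law with independent base-$q$ digits are mutually singular, unless both are discrete or both are absolutely continuous. Neither stationarity nor a positive entropy rate is assumed. Consequently, for a non-discrete variable in $[0,1)$, the rate lost by coding the digits separately is bounded in both bases if and only if the differential entropy is finite. For coprime bases, the loss vanishes in both only for constants and truncated exponential laws, including the uniform law. Unlike its counterpart for stationary digits, the singularity theorem can fail when one of the two laws is rescaled.

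## I. Introduction

### A. Background

Si, Koyluoglu, Appaiah and Vishwanath [1] reduce analog coding problems to discrete ones by expanding the noise, or the source, into digits and using one code per level. Their analysis rests on the independence of the binary digits of an exponential variable. The same independence holds in every base, which lets them trade alphabet size against the number of levels. They conclude by proposing the method for other decomposable distributions.

In a single base such distributions are plentiful, since the digit laws can be chosen freely. They include discrete laws, singular continuous laws and many irregular densities. It is much less clear which of them stay decomposable when the base is changed. One may require the digits to be exactly independent in two bases. One may also require only that treating them as independent costs a bounded number of bits, however many levels are used. This paper answers both questions.

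### B. Contributions and Organization

Integers $p,q\ge2$ are *multiplicatively independent* if $\log p/\log q$ is irrational. For such bases, and for laws on $[0,1)$, we prove the following.

- Two laws with independent digits, one in each base, are mutually singular unless both are discrete or both are absolutely continuous (Theorem 5). This is the main result.
- A non-discrete law has bounded loss in both bases exactly when its differential entropy is finite. Its loss is then bounded uniformly over all bases (Theorem 6).
- Suppose that some prime divides $p$ but not $q$. If a non-discrete law has bounded loss in base $p$, then its loss in base $q$ has the order of its entire redundancy, up to an additive constant (Theorem 4).
- A non-discrete law with zero loss in both bases has an exponential density multiplied by a step function, on a grid depending only on $p$ and $q$. For coprime bases the step function is constant (Theorem 9).

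Section II reviews earlier work. Section III treats bounded loss and Section IV treats zero loss. Section V concludes, and the longer proofs are in the appendices.

## II. Related Work

In one base, absolute continuity and singularity of laws with independent digits are decided by Kakutani's theorem [2]; see Chatterji [3] and Marsaglia [4]. Marsaglia singles out the exponential law, up to finitely many digits, by a regularity condition on the density. In Theorem 9 a second base takes the place of regularity.

Comparisons between bases go back to Cassels [5] and Schmidt [6], and include the Rudolph–Johnson theorem [7], [8]. A variable whose base-$p$ digits are stationary and ergodic, with positive entropy, is almost surely normal in every multiplicatively independent base. This was proved by Host [9] for coprime bases, extended by Lindenstrauss [10], and completed by Hochman and Shmerkin [11]. Pramanik and Zhang [12] construct nonstationary measures with prescribed normality properties.

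The closest statement to Theorem 5 that we know is due to Hochman [13, Theorem 1.4]. It concerns two laws with stationary ergodic digits in independent bases, each of dimension strictly between $0$ and $1$. They are mutually singular, even after a $C^2$ diffeomorphism is applied to one of them. Our digits are independent, but their laws may vary arbitrarily with the level, so singular laws of dimension $0$ and $1$ are included. When the digit laws tend to the uniform law, the variable is normal in its own base, and a normality theorem cannot separate the two laws.

Several of our tools have earlier sources. Recurrence under translations by $p$-adic rationals is Host's idea [9]. Comparing lacunary Fourier coefficients in $\ell^2$ is the method of Brown and Moran [14] and Peyrière [15] for Riesz products. Obtaining local periods from nearby powers of two bases is familiar from proofs of Cobham's theorem, such as [16]. Functions on the integers that are digit-additive in two bases were studied by Uchida [17], and the integer part of Theorem 10 is an elementary fact of that kind.

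## III. Expansion with Bounded Loss

### A. Intuition

Take $p=2$ and $q=3$. Resampling a few binary digits translates the variable by a dyadic rational, and a law with independent bits tolerates this. A dyadic rational has an infinite periodic ternary expansion, so the translation disturbs every ternary level. A law with independent ternary digits can tolerate that only if the biases of its digits are square summable, and then it has a density.

For bases such as $6$ and $12$, every translation of this kind has a finite expansion in both bases. We then use a different effect. The powers of one base have nonzero digits in the other base at a much coarser scale than their size suggests, which lets us pass information from fine levels to coarse ones.

### B. Problem Setup

Logarithms are natural unless a base is shown. Write $\{x\}$ for the fractional part, $\|x\|$ for the distance to the nearest integer, and $\operatorname{ord}_r$ for the $r$-adic valuation. Put $\mathbf e(x)=e^{2\pi ix}$ and $\hat\mu(n)=\mathbb E_\mu\mathbf e(nx)$. Positive constants $c,C$ may change from line to line.

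For $x\in[0,1)$ and $k,l\ge1$, the digits are
$$X_k=\lfloor p^kx\rfloor \bmod p,\qquad Y_l=\lfloor q^lx\rfloor \bmod q.$$
A law $\mu$ on $[0,1)$ is *$p$-decomposable* if the $X_k$ are independent under $\mu$. With $\mu_k$ the law of $X_k$, define the *activity* and the *bias* of level $k$ by
$$w_k=1-\sum_d\mu_k(d)^2,\qquad a_k=\max_{0<m<p}\Big|\sum_d\mu_k(d)\,\mathbf e(md/p)\Big|.$$
Thus $w_k$ is the probability that two independent copies of $X_k$ differ. For a $q$-decomposable law $\nu$, we write $\nu_l$, $v_l$ and $b_l$ for the same quantities. "Discrete" means purely atomic.

**Lemma 1** ([2]–[4]). *A $p$-decomposable law is discrete if $\sum w_k<\infty$ and has no atoms otherwise. It is absolutely continuous if $\sum a_k^2<\infty$ and singular with respect to Lebesgue measure otherwise. Moreover,*
$$a_k^2/2\le\log p-H(X_k)\le(p-1)a_k^2.\tag{1}$$

The first assertion follows from $1-\max_d\mu_k(d)\le w_k\le2(1-\max_d\mu_k(d))$, and the second is Kakutani's theorem. The bounds in (1) are Pinsker's inequality and the $\chi^2$ bound on divergence.

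Now let $\mathsf X$ have an arbitrary law $\omega$ on $[0,1)$. Its *redundancy* and its *loss* at $n$ levels are
$$R_p(n)=n\log p-H(X_1,\dots,X_n),\qquad T_p(n)=\sum_{k=1}^nH(X_k)-H(X_1,\dots,X_n).$$
They satisfy
$$R_p(n)=T_p(n)+\sum_{k=1}^n\big[\log p-H(X_k)\big].\tag{2}$$

In source coding, $T_p(n)$ is the extra rate needed to compress the $n$ digit planes of an i.i.d. source separately and losslessly. In channel coding, consider additive noise $\lfloor p^n\mathsf X\rfloor$ modulo $p^n$. The capacity is $R_p(n)$, and the scheme of [1], with uniform inputs and decoded carries, has rate equal to the sum in (2). The gap is again $T_p(n)$. In both settings each level is modelled by its marginal law; schemes that use conditional digit laws need not suffer this loss.

Let $\mu$ be the $p$-decomposable law with the same digit marginals as $\omega$. (By the Borel–Cantelli lemmas, independent digits with these marginals are almost surely not eventually $p-1$.) Then $T_p(n)$ is the divergence of $\omega$ from $\mu$ on the first $n$ digits, and no other product law gives a smaller divergence. As $n\to\infty$,
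$$T_p(n)\uparrow T_p(\mathsf X):=D(\omega\|\mu),\qquad R_p(n)\uparrow-h(\mathsf X).\tag{3}$$
Here $h$ is differential entropy, taken to be $-\infty$ when there is no density.

### C. Fourier Coefficients of Decomposable Laws

The next two lemmas are stated in base $q$ and will be used in both bases. Let $D_n(\rho\|\nu)$ be the divergence between the laws of $(Y_1,\dots,Y_n)$ under $\rho$ and $\nu$.

**Lemma 2.** *Let $\nu$ be $q$-decomposable and let $\rho$ be any law on $[0,1)$. For all integers $m,n\ge1$,*
$$\Big(\sum_{l=0}^{n-1}|\hat\rho(mq^l)-\hat\nu(mq^l)|^2\Big)^{1/2}\le4\pi m\Big(1+\sqrt{D_n(\rho\|\nu)}\Big).$$

*Proof.* See Appendix A. ∎

**Lemma 3.** *There is an integer $M=M(q)$ such that every $q$-decomposable $\nu$ satisfies*
$$b_{l+1}\le M\max_{1\le m\le M}|\hat\nu(mq^l)|,\qquad l\ge0.$$

*Proof.* See Appendix B. ∎

### D. Expansion in Two Bases

We first determine the order of the loss caused by a change of base.

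**Theorem 4.** *Suppose that some prime divides $p$ but not $q$. Suppose that the law of $\mathsf X\in[0,1)$ is not singular with respect to some non-discrete $p$-decomposable law. Then there is a constant $C$, depending on the law and the bases, such that for all $n$,*
$$T_q(n)\le R_q(n)\le C\big(1+T_q(n)\big).$$
*In particular, this holds if $\mathsf X$ is not discrete and $T_p(\mathsf X)<\infty$.*

*Proof.* See Appendix C. ∎

For example, let the binary digits be independent with $\Pr\{X_k=1\}=\frac12+\frac1{4\sqrt k}$. This law is singular and has dimension one, with $T_2(n)=0$ and $R_2(n)\sim\frac18\log n$. The entropies of two uniform quantizers with comparable steps differ by $O(1)$, so $R_3(n)\sim\frac18\log n$ as well. Hence $T_3(n)=\Theta(\log n)$.

The main result needs no condition on the prime factors.

**Theorem 5.** *Let $p,q$ be multiplicatively independent. Let $\mu$ be $p$-decomposable and $\nu$ be $q$-decomposable. If $\mu$ and $\nu$ are not mutually singular, then both are discrete or both are absolutely continuous.*

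*Proof.* By Lemma 1, if one law is discrete then so is the other, and likewise for absolute continuity. So assume that neither is discrete. It suffices to show that one of them is absolutely continuous.

If some prime divides $p$ but not $q$, apply Theorem 4 with $\mathsf X\sim\nu$. Since $T_q(n)=0$, the redundancy is bounded, and $\sum b_l^2<\infty$ by (1) and (2). The case of a prime dividing $q$ but not $p$ is symmetric. Bases with the same prime factors are treated in Appendix D. ∎

**Theorem 6.** *Let $p,q$ be multiplicatively independent, and let $\mathsf X\in[0,1)$ be non-discrete. Then*
$$T_p(\mathsf X)+T_q(\mathsf X)<\infty\iff h(\mathsf X)>-\infty.$$
*In that case $T_b(\mathsf X)\le-h(\mathsf X)$ for every base $b$. If $p,q$ are coprime, it suffices to assume that $\mathsf X$ is not constant.*

*Proof.* The bound $T_b\le-h$ follows from (2) and (3). Conversely, suppose that both losses are finite. By (3), $\omega$ is absolutely continuous with respect to the products $\mu$ and $\nu$ of its digit marginals in the two bases. These laws are therefore neither mutually singular nor discrete. Theorem 5 and Lemma 1 give $\sum a_k^2<\infty$, and then $R_p(n)$ is bounded by (1) and (2).

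It remains to consider a discrete $\omega$ with both losses finite. An atom of a decomposable law has the most likely digit at all but finitely many levels. So the difference of two atoms of $\omega$ lies in $\mathbb Z[1/p]\cap\mathbb Z[1/q]$. For coprime bases this set is $\mathbb Z$, and $\mathsf X$ is constant. ∎

**Remark 7.** The conditions on the bases are necessary. If $p$ and $q$ are powers of one integer $b$, every $b$-decomposable law is decomposable in both, so Theorems 5 and 6 fail.

For Theorem 4, suppose that every prime factor of $p$ divides $q$. Let $\mathsf X=\sum_j\varepsilon_jp^{-j!}$ with independent fair bits $\varepsilon_j$. Among the first $n_j=\lfloor((j+1)!-1)\log p/\log q\rfloor$ digits in base $q$, only the first $O(j!)$ can be nonzero. Hence $T_q(n_j)=o(n_j)$, while $R_q(n_j)\sim n_j\log q$.

### E. The Effect of a Gain

Hochman's theorem for stationary digits is unaffected by rescaling. Theorems 5 and 6 depend on the two expansions having compatible units.

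**Theorem 8.** *Let $p,q$ be multiplicatively independent. For every $\gamma$ in a dense $G_\delta$ subset of $(1,\infty)$, there is a singular continuous $\mathsf X\in[0,1)$ with*
$$T_p(\mathsf X)=0,\qquad T_q(\mathsf X/\gamma)\le1+\log\gamma.$$

*Proof.* See Appendix E. ∎

## IV. Expansion with Zero Loss

### A. Intuition

A decomposable law repeats its shape on every cell of its grid that has positive mass. Two grids of similar mesh together generate a much shorter translation. On a small cell this translation multiplies the law by a constant, so the law is an exponential times a periodic measure there. This determines the digit laws at the levels between the two scales.

### B. Laws on the Unit Interval

**Theorem 9.** *Let $p,q$ be multiplicatively independent. There is an integer $N=N(p,q)$, dividing a power of $\gcd(p,q)$, with the following property. Every non-discrete law on $[0,1)$ that is decomposable in both bases has a density*
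$$\psi(\lfloor Nx\rfloor)\,e^{\lambda x}$$
*for some $\psi\ge0$ and $\lambda\in\mathbb R$. If $p,q$ are coprime, the laws decomposable in both bases are exactly the point masses and the laws with density proportional to $e^{\lambda x}$.*

*Proof.* See Appendix F. ∎

When $\gcd(p,q)>1$, the step function cannot be omitted. Reweighting the cells of length $1/\gcd(p,q)$ changes only the first digit law in each base.

### C. Generalization to the Half-Line

**Theorem 10.** *Let $p,q$ be coprime, and let $\mathsf X$ have support $[0,\infty)$. Its digits, on both sides of the radix point, are independent in each of the two bases if and only if it has a density proportional to*
$$\exp(-\lambda_1\lfloor x\rfloor-\lambda_2\{x\}),\qquad\lambda_1>0,\ \lambda_2\in\mathbb R.$$

*Proof.* Such a density factors over the digits in any base. Conversely, $\lfloor\mathsf X\rfloor$ and $\{\mathsf X\}$ are independent. The fractional part is not constant, so Theorem 9 gives its density.

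Put $\pi(n)=\Pr\{\lfloor\mathsf X\rfloor=n\}>0$. For $n\ge1$, the ratio $\pi(n)/\pi(n-1)$ depends only on the position and value of the lowest nonzero base-$p$ digit of $n$. So it is constant on each class $dp^k \bmod p^{k+1}$ with $0<d<p$, and similarly in base $q$. By the Chinese remainder theorem, every class of the first kind meets every class of the second. The ratio is therefore constant, and $\pi$ is geometric. ∎

## V. Conclusion

The freedom to choose the alphabet in expansion coding essentially characterizes the exponential law. On the unit interval, two coprime bases leave only truncated exponentials and constants. If a bounded loss is accepted, two multiplicatively independent bases admit exactly those non-discrete laws that have finite differential entropy. A singular continuous law can thus have bounded loss only in bases that are powers of one integer. We do not know whether singular continuous laws with inhomogeneous Markov digits in independent bases must also be mutually singular.

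## Appendix A: Proof of Lemma 2

Take complex numbers $c_0,\dots,c_{n-1}$ with $\sum|c_l|^2=1$, and put $\Phi(x)=\operatorname{Re}\sum_{l<n}c_l\,\mathbf e(mq^lx)$. Let $\Phi_n$ be $\Phi$ evaluated at the truncation of $x$ to $n$ digits. Then
$$|\Phi-\Phi_n|\le2\pi m\sum_{l<n}q^{l-n}\le2\pi m.$$
Changing $Y_j$ affects only the terms with $l<j$. It changes $\Phi_n$ by at most $\beta_j=2\pi m\sum_{l<j}|c_l|q^{l+1-j}$, and Young's inequality gives $\sum\beta_j^2\le(4\pi m)^2$. The bounded differences inequality [18] states that
$$\log\mathbb E_\nu e^{s(\Phi_n-\mathbb E_\nu\Phi_n)}\le\frac{s^2}8\sum_j\beta_j^2\le2\pi^2m^2s^2.$$
By the variational formula for divergence,
$$\mathbb E_\rho\Phi_n-\mathbb E_\nu\Phi_n\le\inf_{s>0}\Big[\frac{D_n(\rho\|\nu)}s+2\pi^2m^2s\Big]\le4\pi m\sqrt{D_n(\rho\|\nu)}.$$
Add the two truncation errors and maximize over $(c_l)$.

## Appendix B: Proof of Lemma 3

There is an integer $M_0$ such that, for every random variable $U\in[0,1)$,
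$$\max_{1\le j\le M_0}|\mathbb E\mathbf e(jU)|\le\frac1{M_0}\quad\Longrightarrow\quad\min_{0<m<q}|\mathbb E\mathbf e(mU/q)|\ge\frac1{M_0}.$$
Otherwise a sequence of counterexamples would converge to the uniform law by Weyl's criterion, although $\int_0^1\mathbf e(mu/q)\,du\ne0$.

Take $U=\{q^{l+1}x\}$. By independence,
$$\hat\nu(mq^l)=\mathbb E_\nu\mathbf e(mY_{l+1}/q)\cdot\mathbb E_\nu\mathbf e(mU/q).$$
If $U$ satisfies the premise, then $b_{l+1}\le M_0\max_{0<m<q}|\hat\nu(mq^l)|$. If it does not, then $M_0|\hat\nu(jq\cdot q^l)|>1\ge b_{l+1}$ for some $1\le j\le M_0$. So $M=qM_0$ works.

## Appendix C: Proof of Theorem 4

The first inequality follows from (2), and the last sentence of the theorem follows from (3).

Let $r$ be the given prime and $\mu$ the given $p$-decomposable law. There is a set $\Gamma$ with $\mu(\Gamma)>0$ and $\mu|_\Gamma\le C\omega$. Let $\nu$ be the product of the base-$q$ digit marginals of $\omega$, and let $M=M(q)$.

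Since $\sum w_k=\infty$, some residue class of levels modulo $p$ has infinite total activity. Choose a finite subset $W$ of this class with
$$\min W>p+M,\qquad\prod_{k\in W}(1-w_k)<\mu(\Gamma)^2.$$
Draw $x\sim\mu$, and obtain $x'$ by resampling its digits in $W$. Given the other digits, $x$ and $x'$ are i.i.d. Jensen's inequality therefore gives
$$\Pr\{x,x'\in\Gamma\}\ge\mu(\Gamma)^2>\Pr\{x=x'\}.$$
Hence for some nonzero $t=\sum_{k\in W}d_kp^{-k}$, with $|d_k|<p$, the event $\{x,x'\in\Gamma,\ x'-x=t\}$ has positive probability. Let $\rho,\rho'$ be the laws of $x,x'$ given this event. Both are at most $C\omega$, and $\hat\rho'(j)=\mathbf e(jt)\hat\rho(j)$. Thus
$$|1-\mathbf e(jt)|\,|\hat\nu(j)|\le|\hat\rho(j)-\hat\nu(j)|+|\hat\rho'(j)-\hat\nu(j)|.\tag{4}$$

The elements of $W$ are at least $p$ apart. So the nonzero terms of $t$ have distinct $r$-adic valuations, all below $-M$. Since $r\nmid q$, the number $mq^lt$ is not an integer for any $1\le m\le M$ and $l\ge0$. Its denominator is bounded, and so $|1-\mathbf e(mq^lt)|\ge c$.

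Let $\Lambda$ be the likelihood ratio of $\omega$ to $\nu$ on the first $n$ base-$q$ digits. Since $\rho\le C\omega$ and $\mathbb E_\omega\log^-\Lambda\le1$,
$$D_n(\rho\|\nu)\le\log C+C\,\mathbb E_\omega\log^+\Lambda\le\log C+C\big(T_q(n)+1\big).\tag{5}$$
The same holds for $\rho'$. Therefore
$$R_q(n)-T_q(n)\overset{(a)}\le(q-1)\sum_{l=1}^nb_l^2\overset{(b)}\le C\sum_{m=1}^M\sum_{l=0}^{n-1}|\hat\nu(mq^l)|^2\overset{(c)}\le C\big(1+T_q(n)\big),$$
where

- (a) follows from (1) and (2);
- (b) is Lemma 3;
- (c) follows from (4), Lemma 2 and (5).

## Appendix D: Proof of Theorem 5

Assume that $p,q$ have the same prime factors, that $\mu$ and $\nu$ are not mutually singular, and that $\sum w_k=\sum v_l=\infty$. We show that $\sum a_k^2<\infty$. The assumptions are symmetric, so every statement below also holds with the bases exchanged.

Put $\tau=\log p/\log q$. It is a weighted mean of the ratios $\operatorname{ord}_rp/\operatorname{ord}_rq$ over the primes $r\mid q$. These ratios are not all equal, by multiplicative independence. Let $\sigma\in(0,\tau)$ be the smallest, attained at $r_0$, and let $r_1$ be a prime whose ratio exceeds $\tau$. Then $q^l\mid p^k$ if and only if $l\le\sigma k$.

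For every integer $j\ne0$,
$$\|jp^kq^{-l}\|\ge(q/2)^{-(l-\sigma k+1)}\qquad\text{if }\ \sigma k+\log_2|j|<l\le\tau k.\tag{6}$$
Indeed, this rational has negative $r_0$-adic valuation, so it is not an integer. Its denominator divides $q^{l-\lfloor\sigma k\rfloor}$ and is prime to $r_1$.

### 1) The two laws agree at fine levels

Let $\rho$ be the normalization of $\mu\wedge\nu$, so that $\rho\le C\mu$ and $\rho\le C\nu$. Let $\mathcal F_k$ be the sigma-field generated by $(X_j)_{j>k}$, equivalently by $\{p^kx\}$. Define $\mathcal G_l$ in the same way in base $q$.

By reverse martingale convergence and the zero–one law, $\mathbb E_\mu[d\rho/d\mu\mid\mathcal F_k]\to1$ in $L^1(\mu)$. So the total variation distance between $\rho$ and $\mu$ on $\mathcal F_k$ tends to zero. The same holds for $\rho$ and $\nu$ on $\mathcal G_l$. Since $\mathcal F_k\subset\mathcal G_{\lfloor\sigma k\rfloor}$, and symmetrically,
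$$\sup_{E\in\mathcal F_k}|\mu(E)-\nu(E)|\to0,\qquad\sup_{E\in\mathcal G_l}|\mu(E)-\nu(E)|\to0.\tag{7}$$

### 2) A large Fourier coefficient restricts the coarse digits

Fix $\sigma_1\in(\sigma,\tau)$. Let $\Delta_l$ be the difference of two independent samples from $\nu_l$, and put
$$u_l(n)=\mathbb E\big[1-\cos(2\pi n\Delta_lq^{-l})\big],\qquad U_k(n)=\sum_{\sigma k<l\le\sigma_1k}u_l(n).$$
We claim that, as $k\to\infty$,
$$\sup_{n\in p^k\mathbb Z}|\hat\mu(n)|\big(1-e^{-U_k(n)}\big)\to0.\tag{8}$$

Let $L=\lfloor\sigma_1k\rfloor$, $J=\lfloor\tau k\rfloor-L$, and $S(x)=\sum_{\sigma k<l\le L}Y_lq^{-l}$. Put $x^-=p^{-k}\lfloor p^kx\rfloor$ and $x^+=\{x^-+p^{-k}\}$. Since $p^{-k}\le q^{-L-J}$, we have $S(x)=S(x^-)$ unless $Y_{L+1},\dots,Y_{L+J}$ all equal $0$. Likewise $S(x)=S(x^+)$ unless they all equal $q-1$.

The product of the $\nu$-probabilities of these two exceptional events is at most $4^{-J}$. So one of them has $\nu$-probability at most $2^{-J}$, and hence $\mu$-probability $o(1)$ by (7). Outside that event, $S$ agrees with a function of $X_1,\dots,X_k$.

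Write $\phi=\mathbb E_\nu\mathbf e(nS)$. Uniformly in $n\in p^k\mathbb Z$,
$$\begin{aligned}\hat\nu(n)&\overset{(a)}=\phi\,\mathbb E_\nu[\mathbf e(nx)\mathbf e(-nS)]\\&\overset{(b)}=\phi\,\mathbb E_\mu[\mathbf e(nx)\mathbf e(-nS)]+o(1)\\&\overset{(c)}=\phi\,\hat\mu(n)\,\mathbb E_\mu\mathbf e(-nS)+o(1)\\&\overset{(d)}=|\phi|^2\hat\mu(n)+o(1),\end{aligned}$$
where

- (a) holds because $S$ and $x-S$ are independent under $\nu$;
- (b) and (d) follow from (7), as the integrands are $\mathcal G_{\lfloor\sigma k\rfloor}$-measurable;
- (c) follows from the approximation of $S$, since under $\mu$ the variable $\mathbf e(nx)$ is independent of $X_1,\dots,X_k$.

Also $\hat\nu(n)=\hat\mu(n)+o(1)$ by (7). Since $|\phi|^2=\prod_{\sigma k<l\le L}(1-u_l(n))\le e^{-U_k(n)}$, the claim follows.

### 3) An inactive interval reappears at a coarser scale

Give level $k$ in base $p$ the *position* $k\log p$, and level $l$ in base $q$ the position $l\log q$. Let $A_\mu(s,t)$ and $A_\nu(s,t)$ be the total activities of the levels with positions in $(s,t]$. Put $\kappa=\sigma/\tau<1$ and $B=\log q\cdot\log_2q$.

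We claim that there are constants $g_0,\eta>0$, and a function $\delta(s)\to0$ as $s\to\infty$, such that for large $s$ and $g_0\le g\le\eta s$,
$$A_\mu(s,s+g)\le\tfrac18\quad\Longrightarrow\quad A_\nu(\kappa s+B,\ \kappa s+B+g)\le\delta(s).\tag{9}$$

Let $k=\lfloor s/\log p\rfloor$ and $Q=\lfloor e^g/(6p)\rfloor$. With $\mu$-probability at least $7/8$, all digits with positions in $(s,s+g]$ take their most likely values. Then $\{p^kx\}$ lies in a fixed interval of length at most $pe^{-g}$. Hence
$$|\hat\mu(mp^k)|\ge\tfrac78\cos\tfrac\pi6-\tfrac18>\tfrac12,\qquad1\le m\le Q.$$
By (8), $U_k(mp^k)=o(1)$ as $s\to\infty$, uniformly in these $m$ and in $g$.

Take $\eta\le(\sigma_1-\sigma)/(2\tau)$. For large $s$, every level $l$ counted on the right of (9) satisfies
$$\sigma k+\log_2q<l\le\sigma_1k,\qquad l-\sigma k\le g/\log q+O(1).$$
For $0<|d|<q$ and $\xi=dp^kq^{-l}$, inequality (6) gives
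$$\|\xi\|\ge c\,e^{-g\log(q/2)/\log q}\ge1/Q,$$
provided that $g_0$ is large. Therefore $|Q^{-1}\sum_{m=1}^Q\mathbf e(m\xi)|\le1/(2Q\|\xi\|)\le1/2$. So the average of $u_l(mp^k)$ over $m$ is at least $\frac12\Pr\{\Delta_l\ne0\}=v_l/2$. Summing over $l$ proves (9).

The symmetric statement has its own constants $\kappa',B'$. We take $g_0$, $\eta$ and $\delta$ common to both.

### 4) There are no inactive intervals of linear length

Call $s$ *$\mu$-quiet* if $A_\mu(s,(1+\eta)s)\le1/8$, and define *$\nu$-quiet* similarly. We show that both sets of quiet points are bounded.

Let $s$ be large and $\mu$-quiet, and apply (9) with $g=\eta s$. Since $\kappa<(\kappa+\eta)/(1+\eta)<1$, there are fixed $0<c_1<c_2<1$ such that
$$A_\nu(t,(1+\eta)t)\le\delta(s)\qquad\text{for all }t\in[c_1s,c_2s].\tag{10}$$
Combine (10) with its symmetric version. We obtain $s_0$ and $0<c_3<c_4<1$ such that, if $s\ge s_0$ is $\mu$-quiet, so is every point of $[c_3s,c_4s]$. By iteration, so is every $t\ge s_0$ with $t/s\in\bigcup_j[c_3^j,c_4^j]$. This union contains an interval $(0,c_5)$.

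Suppose that the $\mu$-quiet points are unbounded. Then every $t\ge s_0$ is $\mu$-quiet. Applying (10) and then its symmetric version, we find that for every fixed $K>1$,
$$A_\mu(t,Kt)+A_\nu(t,Kt)\to0.\tag{11}$$

In particular $w_k,v_l\to0$. Let $t=t(s)$ be the least number with $\max\{A_\mu(s,t),A_\nu(s,t)\}\ge1/4$. It exists because the total activity is infinite, and the maximum tends to $1/4$. By symmetry, we may assume that $A_\nu$ attains the maximum along a sequence $s\to\infty$.

Put $K=3\log_2q$. For a pair $(x,x')$, consider only the digits with positions in $(s/K,Kt]$, and define two events:

- $E$: exactly one of these base-$q$ digits differs, and its position is in $(s,t]$;
- $F$: at most one of these base-$p$ digits differs, and none differs outside $(s,t]$.

By (11),
$$\nu^{\otimes2}(E)\ge A_\nu(s,t)\big(1-A_\nu(s/K,Kt)\big)=\tfrac3{16}+o(1),$$
$$\mu^{\otimes2}(F^c)\le\tfrac12A_\mu(s,t)^2+o(1)\le\tfrac1{32}+o(1).$$
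By (7), the second bound also holds for $\nu^{\otimes2}$. So $E\cap F$ contains a pair, and for that pair
$$x-x'=y+dq^{-l}+\xi=y'+d'p^{-k}+\xi'.$$
Here $y,y'$ collect the coarse digits and have denominators at most $e^{s/K}$. The remainders satisfy $|\xi|+|\xi'|\le(p+q)e^{-Kt}$. Also $0<|d|<q$, $|d'|<p$, $s<l\log q\le t$ and $k\log p\le t$.

The rationals $y+dq^{-l}$ and $y'+d'p^{-k}$ have denominators at most $e^t$ and differ by less than $e^{-2t}$. So they are equal, and $dq^{-l}-d'p^{-k}$ has denominator at most $e^{2s/K}$. For every prime $r\mid q$ and large $s$, it follows that
$$\operatorname{ord}_r(dq^{-l}-d'p^{-k})\ge-\frac{2s}{3\log q}>\operatorname{ord}_r(dq^{-l}).$$
This forces $d'\ne0$ and $\operatorname{ord}_r(dq^{-l})=\operatorname{ord}_r(d'p^{-k})$. Thus $l\operatorname{ord}_rq=k\operatorname{ord}_rp+O(1)$ for both $r_0$ and $r_1$. Since $l\to\infty$, these two primes have the same ratio, a contradiction.

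### 5) The biases tend to zero

Choose $s_1$ larger than all quiet points. Take it so large that, for $s\ge s_1$, both versions of (9) apply, $\delta(s)\le1/8$, and $\max(\kappa s+B,\kappa's+B')\le s-1$. Fix $g\ge g_0$ with $\min(\kappa,\kappa')g/\eta\ge s_1$. We claim that
$$A_\mu(s,s+g)>\tfrac18\quad\text{and}\quad A_\nu(s,s+g)>\tfrac18\qquad\text{for all }s\ge g/\eta.\tag{12}$$
Otherwise apply the two versions of (9) alternately, until the left endpoint first reaches a value $s'<g/\eta$. Then $s'\ge s_1$. But $\eta s'<g$, so $s'$ is quiet for one of the laws, a contradiction.

Fix $m\ge1$ and let $k$ be large. By (12), the levels with
$$0<l-\sigma k-\log_2(mq)\le g/\log q$$
have total activity greater than $1/8$. For these levels and $0<|d|<q$, inequality (6) bounds $\|mdp^kq^{-l}\|$ below by a positive constant independent of $k$. Hence $U_k(mp^k)$ is bounded away from zero, and (8) gives $\hat\mu(mp^k)\to0$. By Lemma 3, $a_k\to0$. By symmetry, $b_l\to0$.

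### 6) The biases are square summable

Let $M=M(p)$, and fix integers $1\le m\le M$ and $J\ge2$. Write $mp^k=zq^\ell$ with $q\nmid z$. Then $\ell=\ell(k)$ satisfies $|\ell-\sigma k|\le1+\log_2M$. For large $k$ we have $r_1^J\mid z$, and so $\|zq^{-J}\|\ge(2/q)^J$.

Put $f_k=\mathbf e(mp^kx)$ and $\bar f_k=\mathbb E_\nu[f_k\mid\mathcal G_{\ell+J}]$. Then
$$|\bar f_k|=\prod_{j=1}^J\big|\mathbb E_\nu\mathbf e(zY_{\ell+j}q^{-j})\big|.$$
The first factor is at most $b_{\ell+1}$. If the other $J-1$ digits were uniform, the product of their factors would be at most
$$\frac1{2q^{J-1}\|zq^{-J}\|}\le q2^{-J-1}.$$
The actual digit laws tend to the uniform law by Step 5. Hence $|\bar f_k|\le q2^{-J}b_{\ell+1}$ for large $k$.

The function $f_k-\bar f_k$ is $\mathcal G_\ell$-measurable, is bounded by $2$, and has conditional mean zero given $\mathcal G_{\ell+J}$. These functions therefore split into finitely many orthogonal sequences in $L^2(\nu)$. Bessel's inequality, applied to $d\rho/d\nu$, shows that $\mathbb E_\rho(f_k-\bar f_k)$ is square summable in $k$.

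Since $\rho\le C\mu$, Lemma 2 in base $p$ shows that $\mathbb E_\rho f_k-\hat\mu(mp^k)$ is also square summable. Thus
$$|\hat\mu(mp^k)|\le q2^{-J}b_{\ell(k)+1}+\zeta_k,\qquad\sum_k\zeta_k^2<\infty.$$
Each $l$ equals $\ell(k)+1$ for a bounded number of pairs $(m,k)$, and the bound does not depend on $J$. Also $(\ell(k)+1)\log q\le k\log p$ for large $k$. Choosing $J$ large and using Lemma 3, we obtain
$$\sum_{k\log p\le t}a_k^2\le C+\frac12\sum_{l\log q\le t}b_l^2\qquad\text{for all }t.$$
Adding the symmetric inequality shows that both sums are bounded. By Lemma 1, both laws are absolutely continuous.

## Appendix E: Proof of Theorem 8

For every $K$, the ratios $q^l/p^k$ with $k,l\ge K$ are dense in $(0,\infty)$. For $j\ge1$, choose positive integers $m_j,n_j$ with $1<p^{m_j}/q^{n_j}<1+2^{-j}$. Consider the condition
$$0<q^l/\gamma-p^k<q^{-n_j}-p^{-m_j}.\tag{13}$$
The set of $\gamma>1$ satisfying (13) for some $k,l\ge K$ is open and dense. By Baire's theorem, the intersection of these sets over all $j$ and $K$ is a dense $G_\delta$.

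For $\gamma$ in this intersection, choose solutions $(k_j,l_j)$ of (13) with $k_{j+1}>k_j+m_j$ and $l_{j+1}>l_j+n_j$. Let $\mathsf X$ have base-$p$ digits equal to zero at the levels in $\bigcup_j(k_j,k_j+m_j]$, and independent uniform digits elsewhere. It is singular continuous by Lemma 1. Define $\nu$ in the same way in base $q$, using $\bigcup_j(l_j,l_j+n_j]$.

These two laws are the weak limits of the densities
$$F_n(x)=\prod_{j\le n}p^{m_j}\mathbf 1\big[\{p^{k_j}x\}<p^{-m_j}\big],\qquad G_n(x)=\prod_{j\le n}q^{n_j}\mathbf 1\big[\{q^{l_j}x\}<q^{-n_j}\big].$$
For $x\in[0,1)$, condition (13) shows that $\{p^{k_j}x\}<p^{-m_j}$ implies $\{q^{l_j}x/\gamma\}<q^{-n_j}$. Since $\prod_j(1+2^{-j})\le e$, we get $F_n(x)\le e\,G_n(x/\gamma)$. In the limit, the law of $\mathsf X/\gamma$ is at most $e\gamma\,\nu$. Its divergence from the decomposable law $\nu$, and hence its loss, is at most $1+\log\gamma$.

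## Appendix F: Proof of Theorem 9

Let $\mu$ be non-discrete and decomposable in both bases. A *$p$-cell of level $k$* is an interval $[jp^{-k},(j+1)p^{-k})$, and $q$-cells are defined similarly.

### 1) The support

By Theorem 5 and Lemma 1, the biases tend to zero. So there is $k_0$ such that, in both bases, the digit laws beyond level $k_0$ have full support.

Consider the union of the $p$-cells of level $k_0$ with positive mass. Every subinterval of it has positive mass, and its complement has none. It therefore equals the corresponding union of $q$-cells, and the endpoints of its components are multiples of $1/N_0$, where $N_0=\gcd(p,q)^{k_0}$. Fix an interval $\Omega=[j/N_0,(j+1)/N_0)$ in this union, and regard it as a circle.

For $k\ge k_0$, the restrictions of $\mu$ to the $p$-cells of level $k$ in $\Omega$ are positive multiples of translates of one another. The same holds for $q$-cells.

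### 2) The fine digits

For large $k$, choose $l$ with $q^l\le p^k<q^{l+1}$, and write
$$t=1/\operatorname{lcm}(p^k,q^l)=t_1+t_2,\qquad t_1\in p^{-k}\mathbb Z,\quad t_2\in q^{-l}\mathbb Z.$$
The rationals $p^k/q^l\in[1,q)$ are distinct for distinct $k$. So their reduced denominators, which equal $p^{-k}/t$, tend to infinity. Hence $t\le p^{-k-3}$ for large $k$.

The interior of a $p$-cell of level $k$ contains at most one multiple of $q^{-l}$. There is thus a $p$-cell $I\subset\Omega$ of level $k+1$ such that $I+t_1$ lies in a single $q$-cell of level $l$. Translating by $t_1$ and then by $t_2$, we find $\lambda\in\mathbb R$ with
$$\mu(E+t)=e^{\lambda t}\mu(E)\qquad\text{for all Borel }E\subset I.$$
The measure $e^{-\lambda x}\mu(dx)$ is then $t$-periodic within $I$. It gives the same positive mass to all subintervals of $I$ of length $t$.

Let $E$ be the leftmost such subinterval, and let $j\in\{k+2,k+3\}$ and $0\le d<p$. Translating $E$ by $dp^{-j}$ keeps it in $I$ and changes only the digit $X_j$, from $0$ to $d$. Hence
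$$\mu_j(d)=\mu_j(0)\,e^{\lambda dp^{-j}}.$$
Level $k+3$ occurs in the argument for both $k$ and $k+1$. So $\lambda$ is the same for all large $k$.

### 3) The step function

Let $\tilde\mu$ be the normalization of $e^{-\lambda x}\mu(dx)$. It is decomposable in both bases, because $e^{-\lambda x}$ factors over the digits. Its base-$p$ digits are eventually uniform, so its density is a step function. This density is constant and positive on some $q$-cell, so the base-$q$ digits are eventually uniform too.

Let $k,l$ now be the last non-uniform levels in the two bases, or $0$ if there are none. The jumps of the density lie on both grids, and hence at multiples of $1/N'$, where $N'=\gcd(p^k,q^l)$.

If $N'>1$, then $k,l\ge1$. An interval on which the density is constant and positive cannot contain a $p$-cell of level $k-1$, since $X_k$ is not uniform. Hence $1/N'<2p^{1-k}$, and likewise $1/N'<2q^{1-l}$. In lowest terms, $p^k/q^l$ therefore has numerator below $2p$ and denominator below $2q$.

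By multiplicative independence, only finitely many pairs $(k,l)$ qualify. Let $N$ be the least common multiple of the corresponding values of $N'$. It depends only on $p$ and $q$, and it divides a power of $\gcd(p,q)$.

For coprime bases $N=1$, and a discrete law decomposable in both bases is a point mass by the proof of Theorem 6. Conversely, point masses and densities proportional to $e^{\lambda x}$ are decomposable in every base.
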